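# Tower-Type Iteration Bounds for ℓ₁ Affine Scaling From the Minimum Norm Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—The worst-case number of iterations of the affine scaling (FOCUSS) algorithm for minimizing $\|x\|_1$ subject to $Ax=b$ is shown to be of tower type. The algorithm is the classical iteratively reweighted least squares method, without smoothing or damping. It is run in exact arithmetic on integer data and started from the minimum 2-norm solution. Inputs of bit length at most $L$ are constructed on which it converges to the unique sparsest solution, which is also the unique $\ell_1$ minimizer. On these inputs, the number of steps needed to come within a factor of two of the optimal norm is at least a tower of twos of height $\Omega(\log\log L)$. Hence no bound consisting of a fixed number of nested exponentials is possible. Conversely, a tower of height $2^{2^{O(L)}}$ suffices whenever the norms converge to the optimum, and it is decidable whether they do. The lower bound relies on exact equalities and is not claimed for perturbed starting points.**

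## I. Introduction

Selecting a few columns of a dictionary $A$ to represent a signal $b$ is commonly done by minimizing $\|x\|_1$ subject to $Ax=b$ [3]. Rao and Kreutz-Delgado [1] derived a simple iteration for this problem as the case $p=1$ of their affine scaling treatment of the FOCUSS algorithms [2]. Each step solves a weighted minimum norm problem, and there is no step size to choose. The same iteration is known as iteratively reweighted least squares (IRLS) in least absolute deviations regression [4]. Its dual form is Lawson's algorithm for Chebyshev approximation [5].

In the experiments of [1], which start from the minimum 2-norm solution, exponents at or near $p=1$ were the most reliable, and $p=1$ was the slowest. This paper asks how slow it can be.

Local convergence and asymptotic rates are classical [6], [7]. Straszak and Vishnoi [8] showed that the iteration can fail when an entry becomes exactly zero, since that entry never recovers. They drew attention to the absence of a global analysis and proved an iteration bound for a damped variant. Global guarantees are also known when the weights are smoothed [9]–[11] or updated by other rules [12]. Failures of one smoothing rule are given in [13]. We know of no published global iteration bound for the unmodified method.

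Exponential lower bounds are known for the simplex method [14] and the Lasso homotopy [15]. The unmodified iteration behaves far worse. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Consider all integer inputs of bit length at most $L$ on which the exact iteration, started from the minimum 2-norm solution, converges in value to the optimum. Let $T(L)$ be the largest number of steps that such an input needs to come within a factor of two of the optimum. We prove that, for absolute constants $c,C>0$ and all large $L$,

$$\operatorname{tow}\big(\lfloor c\log\log L\rfloor\big)\ \le\ T(L)\ \le\ \operatorname{tow}\big(\lceil 2^{C^L}\rceil\big). \tag{1}$$

Thus $T$ is *nonelementary*: it eventually exceeds $2^L$, $2^{2^L}$, and every other tower of fixed height. The problem being solved is a linear program.

The lower bound comes from making the iteration test a polynomial identity. The identity holds until a certain entry changes sign. While it holds, another entry, which the optimum needs, is squared at every step. If this lasts for $T$ steps, that entry needs about $2^T$ steps to recover, and its recovery triggers the next sign change.

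Several ingredients have precedents. Quadratic convergence to a data point at which the other forces balance was observed for Weiszfeld's method by Katz [16]. Amplifying a gap by substituting a system into itself is standard in hardness of approximation [17]. The upper bound extends Lawson's monotonicity argument [5] by freezing the heaviest coordinates in turn, in the spirit of layered least squares [18].

Section II fixes the notation. Section III shows how to compute with the iteration, and Section IV proves the lower bound. Section V and Appendix A prove the upper bound. Section VI concludes.

## II. Problem Formulation

Let $Ax=b$ be a consistent system in $n$ unknowns with $b\neq0$. The iteration is

$$x_{k+1}=\arg\min\Big\{\sum_i \frac{x[i]^2}{|x_k[i]|}\ :\ Ax=b\Big\}, \tag{2}$$

where entries that vanish in $x_k$ are held at zero. This is algorithm (15) of [1] with $p=1$. The *minimum norm start* is $x_0=A^+b$. All arithmetic is exact.

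Let $E_k$ be the minimum value in (2). The Cauchy–Schwarz inequality and the feasibility of $x_k$ give

$$\frac{\|x_{k+1}\|_1^2}{\|x_k\|_1}\le E_k\le\|x_k\|_1 . \tag{3}$$

In particular, $\|x_k\|_1$ is nonincreasing.

A rational number is *5-integral* if its reduced denominator is prime to 5. Such numbers can be reduced modulo 5. One that is nonzero modulo 5 is called a *unit*.

## III. Computing With the Iteration

### A. Composition of Systems

A *module* $G$ is a rational system $Ax=b$, with $b\ne0$, together with a rational feasible starting point. Its *signal* is the sequence $G_k=E_k$, and its *value* is $G_*=\min\{\|x\|_1:Ax=b\}$. A module is *regular* if no iterate has a zero entry and the $\ell_1$ minimizer is unique. The minimum norm start will be restored in Section IV-B.

Let $G^1,\dots,G^r$ be regular modules with data $A^j,b^j$ and iterates $x^j_k$. Let $U\subset\mathbb R^r$ be a rational affine subspace that misses the origin, and let $y_0\in U$ be rational. The *composite* module has unknowns $(x^1,\dots,x^r)$ and the constraint

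$$A^jx^j=y[j]\,b^j\quad(1\le j\le r)\quad\text{for some }y\in U.$$

Each $y[j]$ is a linear function of $x^j$, so this is a linear system in the $x^j$ alone. Its starting point has the blocks $y_0[j]x_0^j$.

*Lemma 1:* Define

$$y_{k+1}=\arg\min_{y\in U}\ \sum_j G^j_k\,\frac{y[j]^2}{|y_k[j]|}, \tag{4}$$

and suppose that no $y_k$ has a zero entry. Then the $k$th iterate of the composite has the blocks $y_k[j]x_k^j$, and its signal is the minimum value in (4). Its value is $\min_{y\in U}\sum_jG^j_*|y[j]|$. If this last minimizer is unique, the composite is regular.

*Proof:* Assume the claim about the blocks at time $k$, and fix $y$. The problem (2) separates into blocks. By linearity, block $j$ has the solution $y[j]x^j_{k+1}$ and the cost $G^j_k\,y[j]^2/|y_k[j]|$. Minimizing over $y$ gives (4). Likewise, for fixed $y$, block $j$ has a unique $\ell_1$ minimizer, of norm $G_*^j|y[j]|$. □

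Three special cases will be used.

1) *Constant.* The system $x=1$ has signal 1 and value 1.
2) *Sum.* Let $U$ be a single point $(\lambda_1,\dots,\lambda_r)$ with positive entries. The signal is $\sum_j\lambda_jG_k^j$ and the value is $\sum_j\lambda_jG_*^j$.
3) *Product.* Let $U$ and $y_0$ be the feasible set and starting point of a regular module $G$, and let every $G^j$ equal $G'$. The common factor $G'_k$ does not affect the minimizer in (4). Hence the iterates are $x_k\otimes x_k'$, the signal is $G_kG_k'$, and the value is $G_*G_*'$.

Consequently, any nonzero polynomial with nonnegative rational coefficients can be applied to regular modules. The result is a regular module, and the polynomial acts on both the signals and the values.

### B. Preparatory Identities

Let $P$ and $Q$ be regular modules. Fix *anchors* $\alpha_1<\dots<\alpha_4$, and compose the four modules $P+1,\,1,\,1,\,Q$ along the line

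$$U=\{(u-\alpha_1,\dots,u-\alpha_4):u\in\mathbb R\}.$$

Write $(c_1,\dots,c_4)=(P_k+1,1,1,Q_k)$. Then (4) becomes

$$\sum_jc_j\,\frac{u_{k+1}-\alpha_j}{|u_k-\alpha_j|}=0. \tag{5}$$

Thus $u_{k+1}$ is an average of the anchors with positive weights. In this subsection we assume that $u_k$ avoids the anchors. This will be verified in Lemma 2.

*Identity 1:* The signal of the composite is $\sum_jc_j\operatorname{sgn}(u_k-\alpha_j)(u_{k+1}-\alpha_j)$.

*Proof:* The signal is $\sum_jc_j(u_{k+1}-\alpha_j)^2/|u_k-\alpha_j|$. Write one factor of each square as $(u_{k+1}-u_k)+(u_k-\alpha_j)$ and apply (5). □

Let $X$ be this composite with the anchors $-1,0,1,2$ and with position $u_k$. Put

$$M(u)=\frac{6u}{u+2}.$$

Let $Y$ be the composite with the anchors $M(\alpha_j)$, namely $-6,0,2,3$, and with position $v_k$. Take $u_0\in(0,2)$ and $v_0=M(u_0)$.

*Identity 2:* $v_k=M(u_k)$ for all $k$.

*Proof:* We have $M(u)-M(\alpha)=12(u-\alpha)/((u+2)(\alpha+2))$. Therefore

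$$\frac{M(u_{k+1})-M(\alpha_j)}{|M(u_k)-M(\alpha_j)|}=\frac{u_k+2}{u_{k+1}+2}\cdot\frac{u_{k+1}-\alpha_j}{|u_k-\alpha_j|}.$$

The first factor on the right does not depend on $j$, so (5) for $X$ implies (5) for $Y$. □

Define an integer polynomial $F$ in the four variables $P,Q,X,Y$ by

$$F=\tilde X\tilde Y+(1+P-Q)(2\tilde Y-6\tilde X),$$

$$\tilde X=X-P-2Q-2,\qquad \tilde Y=Y-6P-3Q-8.$$

Let $F_k$ be its value on the four signals, and let $d_k=Q_k-P_k$.

*Identity 3:*

$$F_k=\begin{cases}0,&0<u_k<1,\\[2pt] \dfrac{8(3-d_k)(u_{k+1}-1)^2}{u_{k+1}+2},&1<u_k<2.\end{cases}$$

*Proof:* Write $u=u_{k+1}$, $v=v_{k+1}$ and $s=1-d_k$. Identity 2 gives

$$uv+2v-6u=0,\qquad (u+2)(v-2)=4(u-1).$$

In the first case, Identity 1 gives $\tilde X=su$ and $\tilde Y=sv$. Hence $F_k=s^2(uv+2v-6u)=0$.

In the second case, $\tilde X=su+2(u-1)$ and $\tilde Y=sv+2(v-2)$. The terms in $s^2$ cancel as before, leaving

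$$F_k=s\big[2(u+2)(v-2)+(2v-12)(u-1)\big]+4(u-1)(v-2)=(2s+4)(u-1)(v-2).$$

Substituting $v-2=4(u-1)/(u+2)$ finishes the proof. □

## IV. A Nonelementary Lower Bound

### A. Exponentiating a Delay

Two regular modules $(P,Q)$ form a *pair with delay $T$* if the following conditions hold, where $d_k=Q_k-P_k$.

- (D1) $d_k\ge0$ for all $k$, and $d_k=0$ for $k<T$.
- (D2) $P_*\le1$ and $Q_*=P_*+4$.
- (D3) $P_*$ and all $P_k,Q_k$ are 5-integral, and $d_k\not\equiv2\pmod 5$.

By (D1) and (D2), the signals agree for $T$ steps although the values differ. Condition (D3) will rule out exact zeros. The constant modules $P=1$ and $Q=5$ form a pair with delay 0.

Given a pair, let $B$ be the least integer that is at least 3 plus the $\ell_1$ norms of the two starting points. By (3), $P_k+Q_k+3\le B$ for all $k$. Form $X$ and $Y$ with

$$u_0=\frac1{1+5B^2}.$$

*Lemma 2:* Let $(P,Q)$ have delay $T$. Then $X$ and $Y$ are regular, and the iterates of $X$ satisfy

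$$\|x_k\|_1\ge\tfrac43X_*\qquad(0\le k\le T+2^T). \tag{6}$$

Moreover, a bounded number of sums and products of $1,P,Q,X,Y$ yields a pair with delay $T+2^T+1$.

*Proof:* The proof has four stages.

*Absence of Zeros:* We show by induction that

$$0<u_k<2,\qquad u_k\ne1,\qquad u_k\equiv1\pmod5.$$

This holds for $k=0$. Assume it for $u=u_k$. As an average of the anchors, $u_{k+1}$ is less than 2. By (5), it has the sign of

$$-\frac{P_k+1}{u+1}+\frac1{|u-1|}+\frac{2Q_k}{2-u}\ >\ -(P_k+1)+1+Q_k\ \ge\ 0,$$

so it is positive. Put

$$R=\frac{P_k+1}{u+1}+\frac1u+\frac{Q_k}{2-u}.$$

Equation (5) also gives

$$u_{k+1}-1=\frac{|u-1|}{1+|u-1|R}\Big(-\frac{2(P_k+1)}{u+1}-\frac1u+\frac{Q_k}{2-u}\Big).$$

Modulo 5, the denominator $1+|u-1|R$ equals 1 and the bracket equals $d_k-2$. By (D3), $u_{k+1}-1$ is a unit times $u-1$. It is therefore nonzero and congruent to zero, which completes the induction. By Identity 2, $v_k$ avoids its anchors as well.

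*Values:* Replace the signals in $c_1,\dots,c_4$ by the corresponding values. By (D2), the function $\sum_jc_j|u-\alpha_j|$ has the slopes $-5,-3,-1$ between consecutive anchors. Its unique minimizer is the last anchor. Thus $X$ and $Y$ are regular, with

$$X_*=3P_*+6\le9,\qquad Y_*=9P_*+13\le22.$$

On the four values we get $\tilde X=-4$, $\tilde Y=-7$ and $1+P-Q=-3$. Hence

$$F_*=28-3(-14+24)=-2. \tag{7}$$

*Delay:* For $u_k\le1/2$, equation (5) can be written as

$$u_{k+1}=u_k\,\frac{d_k+u_kR'}{1+u_kR'},\qquad R'=\frac{P_k+1}{1+u_k}+\frac1{1-u_k}+\frac{Q_k}{2-u_k}\le B.$$

For $k<T$ we have $d_k=0$, and so $Bu_{k+1}\le(Bu_k)^2$. Since $Bu_0\le1/B$, it follows that $Bu_T\le B^{-2^T}$. Afterwards $d_k\le B$ gives $u_{k+1}\le Bu_k$ as long as $u_k\le 1/2$. Therefore

$$u_k\le 1/B\le 1/3\qquad(0\le k\le T+2^T). \tag{8}$$

The norm of each inner iterate is at least the value of its module. For these $k$ we thus have $\|x_k\|_1\ge X_*+4-3u_k\ge X_*+3$. Since $X_*\le9$, this proves (6).

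*The New Pair:* Fix nonzero polynomials $F^+$ and $F^-$ with nonnegative integer coefficients such that $F^2=F^+-F^-$. Apply them to the modules $P,Q,X,Y$. The signals satisfy $F^+_k-F_k^-=F_k^2\ge0$. By (7), the values satisfy $F^+_*=F^-_*+4$.

The four values $P_*,Q_*,X_*,Y_*$ are at most 22, so $F_*^-\le C_0$ for an absolute constant $C_0$. Fix an odd integer $r$ with $(1+4/C_0)^r\ge5$, and set

$$\hat P=\lambda(F^-)^r,\qquad\hat Q=\lambda(F^+)^r,\qquad\lambda=\frac4{(F^+_*)^r-(F^-_*)^r}.$$

Condition (D2) holds by the choice of $\lambda$ and $r$. By Identity 3 and (8), $F_k=0$ for $k\le T+2^T$. This gives (D1) with the stated delay.

It remains to check (D3). The numbers $F_*^\pm$ are 5-integral and distinct modulo 5. Odd powers permute the residues modulo 5, so $\lambda$ is a unit. Identities 1 and 2 show that $X_k$ and $Y_k$ are 5-integral, and hence so are $\hat P_k$ and $\hat Q_k$. Finally, Identity 3 gives $F_k\equiv0$, so $\hat Q_k-\hat P_k\equiv0\pmod5$. □

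### B. The Hard Instances

*Theorem 1:* There is an absolute constant $C$ with the following property. For every $N\ge1$ there is an integer system $Ax=b$ of full row rank, whose dimensions and entries are at most $2^{C^N}$ in absolute value, such that:

1) it has a unique $\ell_1$ minimizer $x_*$, which is also its unique sparsest solution;
2) the exact iterates (2) from the minimum norm start have no zero entries and converge to $x_*$;
3) $\|x_k\|_1\ge2^N\|x_*\|_1$ for every $k\le\operatorname{tow}(N)$.

*Proof:* Apply Lemma 2 to the pair $(1,5)$, and repeat, $N$ times in all. The delays are $2,7,\dots$, and the last is at least $\operatorname{tow}(N)$. Form the module $X$ of this last pair, and square it $\lceil\log_2 3N\rceil$ times. In a product, both the values and the $\ell_1$ norms of the iterates multiply. By (6) and $(4/3)^3>2$, we obtain a regular module $G$ whose iterates $\xi_k$ satisfy

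$$\|\xi_k\|_1\ge2^NG_*\qquad(k\le\operatorname{tow}(N)+1).$$

*Size:* Say that a module has size at most $K\ge2$ if $K$ bounds the following quantities: its dimensions, its integer coefficients, the numerators and a common denominator of its starting point, and the numerator and denominator of its value. Each composition above involves a bounded number of distinct modules. The numbers $B$ and $\lambda$ have numerators and denominators of size $K^{O(1)}$. After denominators are cleared, one application of Lemma 2 or one squaring therefore replaces $K$ by $K^{O(1)}$. So $G$ has size $2^{2^{O(N)}}$.

*Starting Point:* To *split* a coordinate $\xi[i]$ is to replace it by coordinates constrained to equal $\theta_1\xi[i],\theta_2\xi[i],\dots$, where the $\theta_j$ are positive and sum to 1. Splitting changes neither the $\ell_1$ norm nor the objective in (2). The contribution to the squared 2-norm becomes $\xi[i]^2\sum_j\theta_j^2$.

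Let $D$ be the common denominator of $\xi_0$, and split coordinate $i$ into $D|\xi_0[i]|$ equal parts. The squared 2-norm becomes $D^{-1}\sum_i\xi[i]^2/|\xi_0[i]|$. Hence the minimum norm start of the new system corresponds to $\xi_1$, and its $k$th iterate corresponds to $\xi_{k+1}$.

*Sparsity:* Let $n'$ be the present number of coordinates, and let $j$ be the least integer with $(3/2)^j>n'$. Split every coordinate $j$ times in succession. Use the proportions $(\frac12,\frac12)$ on the support of the minimizer and $(\frac23,\frac16,\frac16)$ off it. Both have squares summing to $\frac12$, so the minimum norm start is unaffected.

The minimizer now has at most $n'2^j$ nonzero entries. A unique $\ell_1$ minimizer is a basic solution, so every other solution is nonzero somewhere off its support. Every other solution therefore has at least $3^j>n'2^j$ nonzero entries.

Both splitting operations increase the size polynomially, and redundant rows may be deleted. No iterate has a zero entry, so Theorem 2 below, whose proof does not use this section, gives $\|x_k\|_1\to\|x_*\|_1$. Compactness and uniqueness then give $x_k\to x_*$. □

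The input in Theorem 1 has bit length $2^{2^{O(N)}}$. This proves the lower bound in (1).

## V. Convergence Analysis

For a set $S$ of columns, let $\mu(S)$ be the least $\ell_1$ norm of a solution supported in $S$.

*Theorem 2:* There is an absolute constant $C$ with the following property. Let $Ax=b$ be a consistent integer system of bit length $L$ with $b\ne0$, and let $0<\varepsilon\le1$. Then the exact iterates (2) from the minimum norm start satisfy

$$\|x_k\|_1\le(1+\varepsilon)\,\mu(\operatorname{supp}x_k)\qquad\text{for all }k\ge\operatorname{tow}\big(\lceil(2/\varepsilon)^{C^L}\rceil\big). \tag{9}$$

No uniqueness or nondegeneracy is assumed. The analysis has two main features.

1) The dual iterates pass through a bounded number of phases, in each of which their entries have nearly constant magnitude.
2) In a nonoptimal phase some entry grows geometrically. That entry cannot be too small at the start of the phase, because its bit length is bounded.

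### A. The Dual Iteration

Consider a period during which the support of $x_k$ is a fixed set $S$, and restrict all vectors to $S$. Products and absolute values of vectors are taken entrywise. The Lagrangian condition for (2) reads

$$x_{k+1}=|x_k|\,A_S^T\lambda_k,\qquad b^T\lambda_k=E_k.$$

For a constant $\kappa$ chosen below, put

$$H=\{A_S^T\lambda:b^T\lambda=1/\kappa\},\qquad h_k=\frac{A_S^T\lambda_k}{\kappa E_k},\qquad w_k=|x_k|.$$

Let $H_0$ be the linear space parallel to $H$. Every feasible vector is orthogonal to $H_0$, and so

$$\sum_iw_k[i]\,h_k[i]\,z[i]=0\quad(z\in H_0),\qquad w_{k+1}\propto w_k|h_k|. \tag{10}$$

Thus $h_k$ minimizes $\sum_iw_k[i]h[i]^2$ over $H$. This is Lawson's algorithm [5].

By the Cauchy–Binet formula, a weighted least squares solution is an average of basic solutions. The coefficient of each is proportional to a squared minor times a product of weights [19]. Together with Cramer's rule, this provides an integer $\kappa=2^{L^{O(1)}}$, with $\kappa\ge100(2n+3)^n$, such that the following hold for every $S$.

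- (K1) $\|h_k\|_\infty\le1$, whatever the positive weights.
- (K2) For every $z\in H_0$ and every index set $J$, some $z'\in H_0$ agrees with $z$ on $J$ and satisfies $\|z'\|_\infty\le\kappa\max_{i\in J}|z[i]|$. For empty $J$, take $z'=0$.
- (K3) $\mu(S)$ is a ratio of positive integers that are at most $\kappa$.
- (K4) The numerators and a common denominator of $x_0$ are at most $\kappa$ in absolute value. If those of $x_k$ are at most $K$, then those of $x_{k+1}$ are at most $\kappa K^n$.

*Lemma 3:* Let $0<\delta<1$. A period of constant support can be cut into at most $(\kappa^4/\delta)^{8^{n+1}}$ intervals, called *phases*, on each of which every $|h_k[i]|$ varies by at most $\delta$.

The proof is given in Appendix A.

### B. Proof of Theorem 2

Once the inequality in (9) holds, it continues to hold, because the norms do not increase and the supports do not grow. Suppose that it fails for all $k<T$. There are at most $n$ periods of constant support. Apply Lemma 3 to each with $\delta=\varepsilon/(4\kappa^2)$. This cuts $[0,T)$ into at most

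$$\Phi=n(4\kappa^6/\varepsilon)^{8^{n+1}}$$

phases.

Consider a phase that begins at time $t$, and write $\mu=\mu(S)$. Every feasible $x$ supported in $S$ satisfies $x^Th_t=1/\kappa$. Hence $|h_t[i]|\ge1/(\kappa\mu)$ for some $i$. Since $\mu\le\kappa$, this entry satisfies

$$|h_k[i]|\ge\frac{1-\varepsilon/4}{\kappa\mu}$$

throughout the phase. On the other hand, if $k$ and $k+1$ both lie in the phase, then (3) gives

$$\frac{\sum_jw_k[j]\,|h_k[j]|}{\sum_jw_k[j]}=\frac{\|x_{k+1}\|_1}{\kappa E_k\|x_k\|_1}\le\frac1{\kappa\|x_{k+1}\|_1}<\frac1{(1+\varepsilon)\kappa\mu}.$$

By (10), each such step multiplies the share $|x_k[i]|/\|x_k\|_1$ by at least

$$(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2.$$

This share never exceeds 1. By (K4), it is at least $n^{-1}\kappa^{-(n+1)^t}$ at time $t$. The phase therefore has length at most

$$1+4\varepsilon^{-1}\big(\ln n+(n+1)^t\ln\kappa\big).$$

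It follows that the next phase begins by time $2^{2^s}$, where $s=\max(t,\lceil\kappa/\varepsilon\rceil)$. Hence $T\le\operatorname{tow}(2\Phi+\lceil\kappa/\varepsilon\rceil)$. Since $n\le L$ and $\log\kappa=L^{O(1)}$, this proves (9). □

### C. Consequences

*The upper bound in (1).* We always have $\mu(\operatorname{supp}x_k)\le\lim_j\|x_j\|_1$. Taking $\varepsilon=1$ in Theorem 2 gives the claim.

*Decidability.* By Theorem 2, the limit of the norms is $\mu(S)$ for the final support $S$. By (K3), this limit either equals the optimum or exceeds it by at least $\kappa^{-2}$. Take $\varepsilon=\kappa^{-4}$ and run the iteration for the number of steps in (9). The norms converge to the optimum if and only if the norm reached is within a factor $1+\varepsilon$ of it. Thus convergence in value from the minimum norm start is decidable for integer inputs.

*Lawson's algorithm.* Consider minimizing $\|A^T\lambda\|_\infty$ subject to $b^T\lambda=1$, starting from uniform weights. The optimal error is $1/\|x_*\|_1$. Lawson's lower estimate of it is the weighted root mean square error, which equals

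$$(E_k\|x_k\|_1)^{-1/2}\le1/\|x_{k+1}\|_1.$$

On the instances of Theorem 1, this estimate converges to the optimal error by (3). It nevertheless remains too small by a factor of at least $2^N$ for $\operatorname{tow}(N)$ steps.

## VI. Conclusion

In exact arithmetic and from the minimum norm start, the $\ell_1$ affine scaling algorithm has a worst-case convergence time of tower type on integer inputs. This holds even when no entry ever vanishes and the limit is the unique sparsest solution. The damped variant analyzed in [8] has an elementary iteration bound, so the choice of step changes the complexity class of the method.

The heights of the two towers in (1) are far apart. The hard instances are large and depend on exact equalities between copies of a subsystem. The results do not address random starting points, floating-point arithmetic, exponents $p<1$, or lower bounds under a null space property.

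## Appendix A

We prove Lemma 3. Let $n$ now denote $|S|$, which only weakens the requirement on $\kappa$. Rescale the weights so that $w_{k+1}=w_k|h_k|$. If $k$ and $k+1$ both lie in the period, then $h_k$ has no zero entry.

Let $i_l(k)$ be the index of the $l$th largest entry of $w_k$, with ties broken by index. Call a time interval $I$ *$(r,\gamma)$-steady* if there are numbers $\rho_1,\dots,\rho_r$ such that, for every $l\le r$:

- (S1) $\big||h_k[i_l(k)]|-\rho_l\big|\le\gamma$ for all $k\in I$;
- (S2) $|h_{k+1}[i]-h_k[i]|\le\gamma$ for $i=i_l(k+1)$, whenever $k,k+1\in I$.

Every interval is $(0,\gamma)$-steady, and a single time is $(r,\gamma)$-steady for every $r$.

*Claim:* If $r<n$ and $0<\gamma\le\kappa^{-16}$, then an $(r,\gamma)$-steady interval can be cut into at most $1/\gamma$ intervals that are $(r+1,\kappa^2\gamma^{1/8})$-steady.

To prove the claim, let $J_k=\{i_1(k),\dots,i_r(k)\}$. Write $\langle\cdot\rangle_{k,J}$ for the average with weights $w_k$ over the indices outside $J$. Define

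$$a_k=\langle|h_k|\rangle_{k,J_k}\in[0,1],\qquad \eta=(6n+\kappa)\gamma,\qquad\theta=5\kappa\sqrt\eta .$$

Then $4\gamma\le 2\eta\le\theta\le1$. For $k,k+1\in I$, define also

$$V_k=\frac{\langle(|h_k|-a_k)^2\rangle_{k,J_k}}{a_k}.$$

The weight update and (K1) give

$$\langle|h_k|\rangle_{k+1,J_k}=a_k+V_k,\qquad\langle(|h_k|-a_k)^2\rangle_{k+1,J_k}\le V_k. \tag{11}$$

*Exchange of Heavy Indices:* Let $k,k+1\in I$. By (S1) and (S2), the values of $|h_k|$ at $i_l(k)$ and at $i_l(k+1)$ differ by at most $3\gamma$. Starting from $i\in J_k\setminus J_{k+1}$, follow the bijection $i_l(k)\mapsto i_l(k+1)$ until it leaves $J_k$. This matches the indices $i\in J_k\setminus J_{k+1}$ one-to-one with the indices $j\in J_{k+1}\setminus J_k$. Each matched pair satisfies

$$\big||h_k[i]|-|h_k[j]|\big|\le3n\gamma,\qquad w_k[i]\ge w_k[j],\qquad w_{k+1}[i]\le w_{k+1}[j].$$

In particular $|h_k[i]|\le|h_k[j]|$, and therefore

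$$w_{k+1}[i]\,|h_k[i]|\ \ge\ w_k[j]\,h_k[i]^2\ \ge\ w_{k+1}[j]\,\big(|h_k[j]|-6n\gamma\big).$$

Let $D$ and $D'$ be the total weights under $w_{k+1}$ outside $J_k$ and outside $J_{k+1}$, respectively. Then $D'\le D$. Replacing each $j$ by its partner $i$ and using (11), we obtain

$$\langle|h_k|\rangle_{k+1,J_{k+1}}\ge\frac D{D'}\,(a_k+V_k-6n\gamma), \tag{12}$$

$$\big\langle\big||h_k|-a_k\big|\big\rangle_{k+1,J_{k+1}}\le\frac D{D'}\,\big(\sqrt{V_k}+3n\gamma\big). \tag{13}$$

*Approximate Ascent:* Let $\sigma=\operatorname{sgn}h_k$ and $z=h_{k+1}-h_k\in H_0$. By (S2) and (K2), some $z'\in H_0$ agrees with $z$ on $J_{k+1}$ and has $\|z'\|_\infty\le\kappa\gamma$. Apply (10) to $z-z'$, noting that $w_kh_k=w_{k+1}\sigma$. This gives

$$\big|\langle\sigma h_{k+1}-|h_k|\rangle_{k+1,J_{k+1}}\big|\le\kappa\gamma. \tag{14}$$

Put $U_k=\langle|h_{k+1}|-\sigma h_{k+1}\rangle_{k+1,J_{k+1}}\ge0$. The left side of (12) is nonnegative, so the factor $D/D'$ may be dropped there. Combining (12) and (14) yields

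$$a_{k+1}\ge a_k+V_k+U_k-\eta. \tag{15}$$

*The Losses Do Not Accumulate:* Let $y$ equal $w_kh_k$ outside $J_k$ and zero on $J_k$. By (10), $y$ belongs to the space of vectors that vanish on $J_k$ and are orthogonal to $\{z\in H_0:z=0\text{ on }J_k\}$.

Every nonzero vector of a subspace is a sum of vectors of that subspace that have minimal support and whose nonzero entries agree with it in sign [20]. By (11), the average of $(|h_k|-a_k)^2$ with weights $|y|$ is at most $V_k$. Hence one of the summands $c$ of $y$, normalized so that $\|c\|_1=1$, satisfies

$$\sum_i|c[i]|\,(|h_k[i]|-a_k)^2\le V_k.$$

Since $c^Th_k=\sum_i|c[i]|\,|h_k[i]|$, it follows that $|c^Th_k-a_k|\le\sqrt{V_k}$.

Define the *type* of $k$ to consist of the ordered set $J_k$, the signs of $h_k$ on $J_k$, and the sign pattern of $c$. The type determines $c$, and there are at most $(2n+3)^n\le\kappa$ types. If $j$ and $k$ have the same type, then $|h_j-h_k|\le2\gamma$ on $J_k$. By (K2), $|c^T(h_j-h_k)|\le2\kappa\gamma$.

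Consequently, the values $a_k$ with $V_k\le\eta$ lie in a union of at most $\kappa$ intervals, each of length at most $2\sqrt\eta+2\kappa\gamma\le4\sqrt\eta$. By (15), the sequence can decrease only from such a value, and by at most $\eta$. All decreasing steps therefore lie in one set of measure at most $5\kappa\sqrt\eta=\theta$. Any net decrease must be covered by such steps, so

$$a_k\ge a_j-\theta\qquad(j<k\text{ in }I). \tag{16}$$

*Subdivision:* Cut $I$ according to the value of $\lfloor\theta^{-1}\max_{j\le k}a_j\rfloor$, where $j$ ranges over $I$. By (16), $a_k$ varies by at most $2\theta$ on each piece. Detach the last time of each finite piece as a singleton. In all, this gives at most $4/\theta\le1/\gamma$ intervals.

Consider the remainder of one piece. For every $k$ in it, (15) gives $V_k+U_k\le3\theta$. Let $\rho_{r+1}$ be any of its values $a_k$. The index $i_{r+1}(k)$ carries at least a fraction $1/n$ of the weight outside $J_k$. Therefore

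$$\big||h_k[i_{r+1}(k)]|-a_k\big|\le\sqrt{3n\theta}. \tag{17}$$

This gives (S1) for $l=r+1$, with error at most $4n\sqrt\theta$.

For (S2), let $k$ and $k+1$ lie in this remainder, and put $i=i_{r+1}(k+1)$. By (17) at time $k+1$ and the bound on $U_k$,

$$|\sigma[i]h_{k+1}[i]-a_k|\le\sqrt{3n\theta}+2\theta+3n\theta\le7n\sqrt\theta. \tag{18}$$

We next show that the left side of (13) is at most $6\theta^{1/4}$.

- If $a_k\le\theta^{1/4}$, then (14) bounds it by $a_{k+1}+\eta+a_k\le5\theta^{1/4}$.
- If $a_k>\theta^{1/4}$, then (12) and (K1) give $D/D'\le2\theta^{-1/4}$. Inequality (13) bounds it by $2\theta^{-1/4}(\sqrt{3\theta}+\theta)\le6\theta^{1/4}$.

Hence $|\sigma[i]h_k[i]-a_k|\le6n\theta^{1/4}$. Together with (18), this gives

$$|h_{k+1}[i]-h_k[i]|\le13n\theta^{1/4}\le\kappa^2\gamma^{1/8}.$$

The claim is proved.

*Counting the Phases:* Set $\gamma_n=\delta/(3n)$ and $\gamma_r=(\gamma_{r+1}/\kappa^2)^8$ for $r<n$. Applying the claim $n$ times cuts the period into at most

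$$\prod_{r<n}\gamma_r^{-1}\le(\kappa^3/\gamma_n)^{8^{n+1}}\le(\kappa^4/\delta)^{8^{n+1}}$$

intervals that are $(n,\gamma_n)$-steady. On each of them, $|h_k[i]|$ stays in a union of $n$ intervals of length $2\gamma_n$ and moves by at most $\gamma_n$ per step. It therefore varies by at most $3n\gamma_n=\delta$. □

## References

[1] B. D. Rao and K. Kreutz-Delgado, "An affine scaling methodology for best basis selection," *IEEE Trans. Signal Processing*, vol. 47, 1999.

[2] I. F. Gorodnitsky and B. D. Rao, "Sparse signal reconstruction from limited data using FOCUSS: A re-weighted minimum norm algorithm," *IEEE Trans. Signal Processing*, vol. 45, 1997.

[3] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, 1998.

[4] E. J. Schlossmacher, "An iterative technique for absolute deviations curve fitting," *J. Amer. Statist. Assoc.*, vol. 68, 1973.

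[5] C. L. Lawson, "Contributions to the theory of linear least maximum approximation," Ph.D. dissertation, Univ. California, Los Angeles, 1961.

[6] A. K. Cline, "Rate of convergence of Lawson's algorithm," *Math. Comput.*, vol. 26, 1972.

[7] M. R. Osborne, *Finite Algorithms in Optimization and Data Analysis*. Wiley, 1985.

[8] D. Straszak and N. K. Vishnoi, "IRLS and slime mold: Equivalence and convergence," arXiv:1601.02712, 2016.

[9] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Commun. Pure Appl. Math.*, vol. 63, 2010.

[10] A. Beck, "On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes," *SIAM J. Optim.*, vol. 25, 2015.

[11] C. Kümmerle, C. Mayrink Verdun, and D. Stöger, "Iteratively reweighted least squares for basis pursuit with global linear convergence rate," arXiv:2012.12250, 2020.

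[12] A. Ene and A. Vladu, "Improved convergence for ℓ∞ and ℓ₁ regression via iteratively reweighted least squares," arXiv:1902.06391, 2019.

[13] A. Y. Aravkin, J. V. Burke, and D. He, "IRLS for sparse recovery revisited: Examples of failure and a remedy," arXiv:1910.07095, 2019.

[14] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*. Academic, 1972.

[15] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[16] I. N. Katz, "Local convergence in Fermat's problem," *Math. Programming*, vol. 6, 1974.

[17] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, vol. 54, 1997.

[18] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Math. Programming*, vol. 74, 1996.

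[19] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, 1990.

[20] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*. Univ. North Carolina Press, 1969.
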